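# The exact speed limit of adaptive regulation for scalar Lipschitz systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive model predictive control (MPC) with kinky inference is known to steer an unknown system to the origin without excitation. We ask how fast this can be done. Consider the noise-free scalar system $x_{t+1}=g(x_t)+u_t$, where $g$ is unknown, $g(0)=0$, and a Lipschitz bound $q\le1$ is given. We prove that the best worst-case convergence factor over all deterministic controllers is the root $\theta\in(0,1/2)$ of
$$q=\theta+\frac{\theta^2}{1-2\theta}+\frac{\theta^3}{1-\theta-\theta^2}.$$
For $q<1$, quadratic-cost MPC with the midpoint model is strictly slower, whereas randomized controllers achieve arbitrarily small factors almost surely. For bounded $g$ and arbitrary $q$, the best deterministic decay factor of the uncertainty along the trajectory is at most $(\sqrt5-1)/2$, and tends to this value as $q\to\infty$. Finally, when the unknown function also depends on the input, we exhibit an admissible nominal model for which the MPC scheme can be arbitrarily slow or Lyapunov unstable.

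## 1 Introduction

**Motivation** Zuliani, Soloperto and Lygeros (2023) proved that a robust MPC scheme whose model is updated by kinky inference converges to the origin. They show that the uncertainty at the visited points tends to zero, and then apply input-to-state stability. The scheme learns passively, and neither step of the proof gives a rate. This leaves open whether their theorem can be strengthened to give a rate, what the best rate of any controller is, and whether excitation helps.

**Related works** Kinky inference was developed in Calliess (2014), and Calliess et al. (2020) prove convergence of adaptive controllers based on it. Huang et al. (2023) derive regression rates under stochastic noise and assumptions on the sampling. In our problem the samples are the closed-loop states, and the controller can place them only as accurately as it already knows the system.

For the system studied here, with bounded disturbances added, Xie and Guo (2000) show that feedback can guarantee boundedness exactly when $q<3/2+\sqrt2$. Liu (2026) characterizes the corresponding threshold for vector systems. These results concern boundedness rather than speed. We borrow from them the device of constructing the system along the trajectory. Ho (2026) finds the exact minimax peak for a disturbed scalar linear system with an unknown pole, and shows that passive midpoint control attains it. For our criterion, passive midpoint control is suboptimal.

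Exact rates are classical when the query points can be chosen freely, as in Fibonacci search (Kiefer, 1953) and fixed-point computation for scalar contractions (Sikorski and Woźniakowski, 1987). The golden ratio also governs binary search with delayed answers (Ambainis et al., 2002), and a similar delay explains its appearance below. We use two ideas from differentiability theory: pursuing increasing slopes (Preiss, 1990), and counting the scales at which a Lipschitz function is far from affine (Cheeger, 2012).

**Contribution** Our main result, Theorem 1, gives the exact minimax convergence factor of deterministic control for the scalar system with $q\le1$. To our knowledge, this factor was not known for any $q>0$. For $q<1$, we show that randomization removes this limit (Theorem 2), and that quadratic-cost MPC with the midpoint model does not reach it (Proposition 1). For bounded $g$, Theorem 3 gives the best $q$-independent factor for the decay of the uncertainty under deterministic control. Proposition 2 shows that the hypotheses of Zuliani et al. (2023) imply neither a rate nor Lyapunov stability.

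**Outline** Section 2 describes the problem. Section 3 proves the three theorems, Section 4 contains the two MPC examples, and Section 5 lists open questions.

**Notation** $|I|$ is the length of an interval $I$. A *gap* of a locally finite set $E\subset\mathbb R$ is a closed interval between two consecutive points of $E$. The *factor* of a sequence $(a_t)$ is $\limsup_{t\to\infty}|a_t|^{1/t}$.

## 2 Problem Setup

**System description:** We consider
$$x_{t+1}=g(x_t)+u_t,\qquad x_t,u_t\in\mathbb R. \tag{1}$$
As in the numerical example of Zuliani et al. (2023), the input gain is known and one scalar function must be learned.

**Assumption 1.** The function $g$ belongs to the class $\mathcal G_q$ of $q$-Lipschitz functions on $\mathbb R$ with $g(0)=0$, where $q>0$ is known.

A *deterministic controller* is an arbitrary sequence of maps $u_t=\pi_t(x_0,\dots,x_t)$. A *randomized controller* may also use random numbers, on which $g$ does not depend.

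**Kinky inference:** At time $t$, the function $g$ is known on $\mathcal D_t=\{0,x_0,\dots,x_{t-1}\}$. The confidence bounds are
$$w_t^{\max}(x)=\min_{p\in\mathcal D_t}\big(g(p)+q|x-p|\big),\qquad w_t^{\min}(x)=\max_{p\in\mathcal D_t}\big(g(p)-q|x-p|\big).$$
Their average $g_t$ is the *midpoint model*, and their difference $h_t=w_t^{\max}-w_t^{\min}$ is the *uncertainty*.

For $a<b$, define the two *slacks*
$$\mu[a,b]=q(b-a)+g(b)-g(a),\qquad \nu[a,b]=q(b-a)-g(b)+g(a).$$
They are nonnegative, additive over adjacent intervals, and sum to $2q(b-a)$. Conversely, values on a locally finite set are $q$-Lipschitz if both slacks of every gap are nonnegative.

Both lower bounds use the following construction. Fix a deterministic controller and $x_0\ne0$, and set $g=0$ on $E_0=\Lambda\mathbb Z$ for a large $\Lambda$. At time $t$, after $u_t$ has been computed, choose $g(x_t)$ so that all gaps of $E_{t+1}=E_t\cup\{x_t\}$ have nonnegative slacks. The values on $\bigcup_tE_t$ extend to some $g\in\mathcal G_q$, which is bounded because it vanishes on $E_0$. This $g$ reproduces the constructed trajectory. Since $\mathcal D_t\subset E_t$, the length of any interval of admissible choices for $g(x_t)$ is a lower bound on $h_t(x_t)$.

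**Model Predictive Control scheme:** The scheme of Zuliani et al. (2023) minimizes
$$\sum_{k=0}^{N-1}\ell(x_{k|t},u_{k|t})+V_f(x_{N|t})$$
along a nominal model, and applies the first input. Every trajectory allowed by the confidence bounds must satisfy the constraints and end in a terminal set. Their convergence theorem assumes initial feasibility, a continuous stage cost that is positive definite in the state, tubes that shrink with the bounds, and the following two conditions.

- **(Model)** The nominal models lie between the bounds and are Hölder continuous with a common modulus. The update at time $t$ is uniformly bounded by a $\mathcal K_\infty$ function of the uncertainty at the point just visited.
- **(Terminal)** For all successor states allowed by the initial bounds, an admissible feedback $\kappa_f$ keeps the terminal set invariant and decreases the positive definite function $V_f$ by at least $\ell$.

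For (1) with $q<1$ and $\ell=Qx^2+Ru^2$, condition (Terminal) holds on symmetric intervals with $\kappa_f=0$ and $V_f=Px^2$, where $P\ge Q/(1-q^2)$.

## 3 Theoretical analysis

The function
$$F(\theta)=\theta+\frac{\theta^2}{1-2\theta}+\frac{\theta^3}{1-\theta-\theta^2}$$
increases from $0$ to $\infty$ on $(0,1/2)$. Let $\theta=\theta(q)$ solve $F(\theta)=q$, and put $A=\theta/(1-2\theta)$ and $B=\theta/(1-\theta-\theta^2)$. Then $A\ge B\ge\theta$, and
$$A=\theta+2A\theta,\qquad B=\theta+B\theta+B\theta^2,\qquad q=\theta+A\theta+B\theta^2. \tag{2}$$

The value $g(x)$ is known accurately if $x$ is close to a data point, or if $x$ lies in an interval with a small slack. To combine these cases, let $D$ be a nonempty finite set on which $g$ is known. Define $S(x,D)$ as the smallest of the numbers
$$2|x-p|,\qquad \mu[a,b]/A,\qquad \nu[a,b]/B,$$
over $p\in D$ and over $a<b$ in $D$ with $x\in[a,b]$.

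**Lemma 1.** *Let $q\le1$ and $S(x,D)=s>0$. A deterministic controller can ensure that, after some number $j\in\{1,2\}$ of steps, the new state and the enlarged data set satisfy $S\le\theta^js$. The new states lie within distance $s$ of the convex hull of $D\cup\{x\}$.*

*Proof.* Rescale so that $s=1$. Then $x$ is at distance at least $1/2$ from $D$. Since $F(3/8)>1$, we have $\theta<3/8$, $A<3/2$ and $B<4/5$. Consequently
$$B\theta+\tfrac\theta2\le\tfrac12,\qquad \tfrac\theta2+B\theta^2\le\tfrac14+\tfrac{\theta^2}2. \tag{3}$$

Let $x'$ be the next state. It suffices to reach one of the following situations, where $J$ has endpoints in $D\cup\{x\}$.

- **(I)** $x'$ is within $\theta/2$ of $D\cup\{x\}$.
- **(II)** $x'\in J$, and $\mu(J)\le A\theta$ or $\nu(J)\le B\theta$.
- **(III)** $x'$ is within $1/4+\theta^2/2$ of some $p\in D\cup\{x\}$, and some $J$ with $|J|\ge1/2$ has $\mu(J)\le A\theta^2$ or $\nu(J)\le B\theta^2$.

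In (I) and (II), $S\le\theta$ after one step. In (III), apply the input $c-g(p)$ next, where $c$ is the midpoint of $J$. Since $q\le1$, the resulting state is in $J$ or within $\theta^2/2$ of an endpoint of $J$. Hence $S\le\theta^2$ after two steps.

We distinguish which term attains $S(x,D)=1$.

*Case 1: $\mu[a,b]=A$.* The input $u=x-A/2+q(x-a)-g(a)$ gives
$$x'=x+\mu[a,x]-A/2.$$
Put $d=|x'-x|$, and let $J$ be whichever of $[a,x]$ and $[x,b]$ lies in the direction of motion. Then $\mu(J)=A/2-d$, so $d\le3/4$.

- If $d\le\theta/2$ or $|J|<d\le|J|+\theta/2$, then (I) holds.
- If $\theta/2<d\le|J|$, then $\mu(J)<A\theta$ by (2), and (II) holds.
- If $d>|J|+\theta/2$, then $A\ge2d>1$, so $\theta>1/3$. Hence $\mu(J)<\frac34-\frac12-\frac16=\frac1{12}<A\theta^2$. The state is within $1/4$ of the far endpoint of $J$, so (III) holds.

*Case 2: $2|x-a|=1$ for some $a\in D$.* The reflection $(x,u,g)\mapsto(-x,-u,-g(-\,\cdot))$ preserves (1) and both slacks, so we may assume $a=x-1/2$. Use the input of Case 1. If $x'\le x$, the argument of Case 1 applies with $J=[a,x]$. Otherwise put $d=x'-x$. By (2),
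$$0\le\nu[a,x]=q-A/2-d=\theta/2+B\theta^2-d.$$
If $d\le\theta/2$, then (I) holds. If not, (3) gives (III) with $J=[a,x]$ and $p=x$.

*Case 3: $\nu[a,b]=B$.* The input $u=a+B\theta+\theta/2-q(x-a)-g(a)$ gives
$$x'=a+B\theta+\theta/2-\nu[a,x].$$
Put $d=|x'-a|$.

- If $d\le\theta/2$, then (I) holds.
- If $x'>a+\theta/2$, then $\nu[a,x]<B\theta$, and $d\le1/2$ by (3). So (II) holds with $J=[a,x]$.
- If $x'<a-\theta/2$, then (2) gives $0\le\nu[x,b]=\theta/2+B\theta^2-d<B\theta^2$. By (3), (III) holds with $J=[x,b]$ and $p=a$.

In every case $d\le3/4$, which proves the last assertion. ∎

**Theorem 1.** *Let Assumption 1 hold, and let $\theta=\theta(q)$.*

*(i) For every $q>0$, every deterministic controller and every $x_0\neq0$, there is a bounded $g\in\mathcal G_q$ such that, for all $t\ge0$,*
$$|x_t|\ge\theta^t|x_0|,\qquad h_t(x_t)\ge2\theta^{t+1}|x_0|.$$

*(ii) For $q\le1$, there is a deterministic controller such that, for all $g\in\mathcal G_q$, $x_0\in\mathbb R$ and $t\ge0$,*
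$$|x_t|\le\frac5{\theta^2}\Big(\frac3{2\theta^2}\Big)^{\sqrt{2t}}\,\theta^t\,|x_0|.$$

*In particular, for $q\le1$ the minimax factor of the state is exactly $\theta(q)$.*

*Proof.* We prove (i) with the construction of Section 2. Part a) states an invariant, part b) describes the values of $g(x_t)$ compatible with it, and part c) shows that one of them works against any input. Part d) deduces (ii) from Lemma 1.

**a) Invariant:** Let $s_t=2\theta^t|x_0|$. Call an interval *$r$-loose* if $\mu\ge Ar$ and $\nu\ge Br$. We maintain three properties.

1. $x_t\notin E_t$, and distinct points of $E_t\cup\{x_t\}$ are at least $s_t/2$ apart.
2. Every gap of $E_t$ is $\theta s_t$-loose.
3. The gap of $E_t$ containing $x_t$ is $s_t$-loose.

They hold at $t=0$ if $\Lambda$ is large. Since $0\in E_t$, the first property gives $|x_t|\ge\theta^t|x_0|$.

**b) Admissible values:** Rescale so that $s_t=1$. Write $x=x_t$, and let $[a,b]$ be its gap. For $r=(r_1,r_2)$, the choice $g(x)=y$ makes $[a,x]$ $r_1$-loose and $[x,b]$ $r_2$-loose exactly when $y^-(r)\le y\le y^+(r)$, where
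$$\begin{aligned}y^-(r)&=\max\{g(a)-q(x-a)+Ar_1,\ \ g(b)-q(b-x)+Br_2\},\\ y^+(r)&=\min\{g(a)+q(x-a)-Br_1,\ \ g(b)+q(b-x)-Ar_2\}.\end{aligned}$$
Both $x-a$ and $b-x$ are at least $1/2$, and $[a,b]$ is $1$-loose. Taking the four differences gives
$$y^+(r')-y^-(r)\ge\min\big\{q-Ar_1-Br_1',\ q-Br_2-Ar_2',\ A(1-r_1-r_2'),\ B(1-r_2-r_1')\big\}. \tag{4}$$
With $r=r'=0$, this yields $h_t(x_t)\ge\theta s_t$, as claimed.

To each gap $J$ of $E_{t+1}$, assign the pair
$$r(J)=\begin{cases}(\theta,\theta^2),&J=[a,x],\\(\theta^2,\theta),&J=[x,b],\\(\theta^2,\theta^2),&\text{otherwise,}\end{cases}$$
and write $y^\pm_J=y^\pm(r(J))$. The interval $[y_J^-,y_J^+]$ is nonempty. Indeed, for $r=r'=r(J)$ the last two terms in (4) are positive. The first two are at least $q-(A+B)\theta=\theta(1-B(1-\theta))$, which is nonnegative because $\theta<1/2$.

Now let $J'$ be the gap immediately to the right of $J$, and put $r=r(J)$ and $r'=r(J')$. In each of the pairs $(r_1,r_1')$, $(r_2,r_2')$ and $(r_2,r_1')$, at most one entry equals $\theta$. Since $A\ge B$, it follows from (4) and (2) that
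$$y^+_{J'}-y^-_J\ge\min\{q-A\theta-B\theta^2,\ A(1-2\theta),\ B(1-\theta-\theta^2)\}=\theta. \tag{5}$$

**c) Answering every input:** Each gap $J=[c,d]$ of $E_{t+1}$ has length at least $1/2>\theta$. The invariant holds at time $t+1$ if, for some such $J$, we choose $y\in[y_J^-,y_J^+]$ with $y+u_t\in[c+\theta/2,\,d-\theta/2]$. This is possible exactly when $u_t$ belongs to
$$U_J=[\,c+\theta/2-y_J^+,\ \ d-\theta/2-y_J^-\,].$$
By (5), the left endpoint of $U_{J'}$ does not exceed the right endpoint of $U_J$. The right endpoints tend to $\pm\infty$ as $J$ does. Hence there is a leftmost gap whose interval $U$ has right endpoint at least $u_t$, and this interval contains $u_t$. This proves (i).

**d) Attaining the factor:** The controller works in stages $k=1,2,\dots$ that start at times $T_k$, with $T_1=0$. Stage $k$ resets $D$ to $\{0\}$, so that $S=2|x_{T_k}|$. It then applies Lemma 1 repeatedly until $j\in\{k,k+1\}$ steps have elapsed. During these steps,
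$$|x_t|\le\Big(1+\frac2{1-\theta}\Big)|x_{T_k}|\le5|x_{T_k}|.$$

At their end, $S\le2\theta^j|x_{T_k}|$. By the definition of $S$, the value of $g$ at the current state lies in a known interval of length at most $\max\{q,A,B\}S\le3S/2$. The last input of the stage cancels the midpoint of this interval, which gives
$$|x_{T_{k+1}}|\le\frac3{2\theta}\,\theta^{T_{k+1}-T_k}|x_{T_k}|.$$
If $S=0$ occurs earlier, the same input reaches the origin, and the controller stays there.

For $T_k\le t<T_{k+1}$, we have $t-T_k\le k+1$ and $t\ge(k-1)^2/2$. Thus
$$|x_t|\le5\Big(\frac3{2\theta}\Big)^{k-1}\theta^{t-k-1}|x_0|,\qquad k-1\le\sqrt{2t},$$
which proves (ii). ∎

Since $|u_t|\le|x_{t+1}|+q|x_t|$, the controller in (ii) also respects any constraints with the origin in their interior, provided $|x_0|$ is small enough.

The system in (i) is tailored to the points at which the controller probes. Choosing those points at random removes the limit.

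**Theorem 2.** *Let $q<1$ and $\varepsilon>0$. There is a randomized controller such that, for every $g\in\mathcal G_q$ and every $x_0$, the factor of $(x_t)$ is almost surely at most $\varepsilon$.*

*Proof.* Fix an integer $M\ge160$ with $M^{-1/5}\le\varepsilon$. Below, $C$ denotes constants that depend only on $q$ and $M$.

**a) Slow placement:** Suppose the state $x$ is within $\Delta$ of a data point $p$. The input $x-g(p)$ puts the next state within $q\Delta$ of the new data point $x$. Repeat this $i$ times, which moves the state by at most $\Delta/(1-q)$. Then apply $c-g(p)$, with $p$ the latest data point. This places the state within $q^{i+1}\Delta$ of any chosen target $c$.

**b) One stage:** Let $r>0$ be the modulus of the state at the start of the stage. (If it is zero, apply $u=0$ forever.) Put $I_0=[-r,r]$, and draw $I_{k+1}$ uniformly from the $M$ equal subintervals of $I_k$.

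At level $k=0,\dots,n$, the controller places the state successively within $|I_k|/8$ of the two quarter points and the midpoint of $I_k$. Afterwards the state is in $I_k$, and $g$ is known at two points of $I_k$ that are at least $|I_k|/4$ apart. Let $L_k$ be the affine interpolant of $g$ at these two points.

Level $0$ uses slow placement. At level $k+1$, the controller first tries the input $c-L_k(x)$ for each target $c$. Since $x\in I_k$, this misses by $|g(x)-L_k(x)|\le2|I_k|$. If the miss exceeds $|I_{k+1}|/8$, slow placement with $\Delta=3|I_k|$ repairs it in at most $C$ steps.

After level $n$, the input $-g(p)$, with $p$ a data point in $I_n$, ends the stage with $|x|\le2M^{-n}r$. Throughout the stage, $|x|\le Cr$.

**c) Repairs are rare:** Let $\eta=1/(80M)$. Call $I$ *flat* if $g$ differs from its secant over $I$ by at most $\eta|I|$ on $I$. If $I_k$ is flat, the difference between $L_k$ and this secant has slope at most $8\eta$ in modulus. Hence $|g-L_k|\le10\eta|I_k|=|I_{k+1}|/8$ on $I_k$, and level $k+1$ needs no repair.

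The secant slopes $\xi_k$ over $I_k$ form a martingale bounded by $1$, so $\sum_k\mathbb E(\xi_{k+2}-\xi_k)^2\le2$. Suppose $I_k$ is not flat, and divide it into $M^2$ equal cells. The deviation of $g$ from the secant is $2$-Lipschitz, so at some cell endpoint its modulus exceeds $(\eta-M^{-2})|I_k|\ge\eta|I_k|/2$. Summing the increments of the deviation over the cells gives
$$\mathbb E\big[\,|\xi_{k+2}-\xi_k|\ \big|\ I_k\big]\ge\eta/2.$$
By Jensen's inequality, the expected number of non-flat levels is at most $8/\eta^2$.

**d) Convergence:** Given the past, a stage therefore has expected length at most $3n+C$. Fix $n$ so that $3n+C\le4n$ and $2M^{-n}\le M^{-4n/5}$. Stage lengths are bounded, so by the strong law for martingale differences, $i$ stages almost surely take at most $(4n+o(1))i$ steps. They shrink the state by at least the factor $M^{-4ni/5}$. Hence the factor of $(x_t)$ is at most $M^{-1/5}$. ∎

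We now turn to the uncertainty $h_t(x_t)$, whose convergence is the key step in Zuliani et al. (2023). Let $H(q)$ be the infimum, over deterministic controllers, of the worst-case factor of $(h_t(x_t))$ over bounded $g\in\mathcal G_q$ and $x_0\in\mathbb R$. Since $h_t(x_t)\le2q|x_t|$, Theorem 1 gives $H(q)=\theta(q)$ for $q\le1$. For larger $q$, note that the definition of $H$ does not require the state to approach the origin.

**Theorem 3.** *Let $\tau=(\sqrt5-1)/2$. Then $\theta(q)\le H(q)\le\tau$ for every $q>0$, and $H(q)\to\tau$ as $q\to\infty$.*

*Proof.* The first inequality follows from Theorem 1(i). Part a) proves the second, and parts b) and c) prove the limit.

**a) Upper bound:** Fix $0<\varepsilon\le1/100$. The state can be brought within any distance $\delta>0$ of any target $c$ in finite time. To do so, apply $c-g(p_t)$, where $p_t\in\mathcal D_t$ is nearest to $x_t$. The states stay bounded because $g$ is bounded. A miss by more than $\delta$ requires $|x_t-p_t|>\delta/q$, which can therefore occur only finitely often.

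Assume $x_0\ne0$, since otherwise $u=0$ suffices. The controller keeps an interval $I=[a,b]$ with endpoints in the data set. After one arbitrary input, it starts from the interval between $0$ and $x_0$. Put $c(I)=a+\tau|I|$. A round begins with the state $x$ within $3\varepsilon|I|$ of $c(I)$, which is arranged initially by the procedure above. Both $[a,x]$ and $[x,b]$ then have length at least $|I|/3$.

Let $L$ be the secant of $g$ over $I$, and let $e=g-L$. Apply $c([a,x])-L(x)$, so that the next state is $x'=c([a,x])+e(x)$.

- If $0\le e(x)\le\varepsilon|I|$, begin a new round with $[a,x]$.
- If $-\varepsilon|I|\le e(x)<0$, apply $c([x,b])-L(x')$. If $|e(x')|\le\varepsilon|I|$, begin a new round with $[x,b]$.
- In the remaining cases, a data point $y\in(a,b)$ has $|e(y)|>\varepsilon|I|$. The secant slope over one of $[a,y]$ and $[y,b]$ then exceeds that over $I$ by more than $\varepsilon$. Restart with that interval, using the procedure above to position the state.

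The secant slope never decreases and stays in $[-q,q]$, so there are at most $2q/\varepsilon$ restarts. After the last one, each round multiplies $|I|$ by at most $\tau+3\varepsilon$ in one step, or by at most $\tau^2+3\varepsilon\le(\tau+3\varepsilon)^2$ in two steps. The state stays in $I$, so $h_t(x_t)\le2q|I|$. Thus $H(q)\le\tau+3\varepsilon$, and we let $\varepsilon\to0$.

**b) Invariant for large $q$:** Fix $\sigma\in(1/2,\tau)$ and $0<\varepsilon\le1/20$ with $\sigma+\sigma^2+2\varepsilon\le1$. Choose $K\ge1$ so large that $2N_K/K<\varepsilon$, where
$$N_K=2+\frac{\log(3K)}{\log(1/\sigma)}.$$
Put $\kappa=\varepsilon/K$. We show that $H(q)\ge\sigma$ whenever $q\ge2/\kappa$.

Use the construction of Section 2, with $s_t=\sigma^t|x_0|$ and $m=\min\{\mu,\nu\}$. We maintain
$$m(J)\ge\min\{\sigma s_t,\ K|J|\}\quad\text{for every gap }J\text{ of }E_t. \tag{6}$$
We also require one of two conditions on the gap $G$ containing $x_t$.

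- *Regular:* $m(G)\ge s_t$ and $\operatorname{dist}(x_t,E_t)\ge s_t/K$.
- *Edge:* $m(G)\ge(\sigma+2\varepsilon)s_t$ and $\operatorname{dist}(x_t,E_t)=\kappa s_t$.

For large $\Lambda$, time $0$ satisfies (6) and is regular.

Rescale so that $s_t=1$. Each $x_k$, $k\le t$, is at least $\kappa\sigma^{k-t}$ from $E_k$. So the points of $E_0$, together with those $x_k$ for which $\sigma^{k-t}>3K$, are pairwise more than $3\varepsilon$ apart. An interval of length $3\varepsilon$ therefore contains at most $N_K$ points of $E_{t+1}$. It follows that every interval of length $\varepsilon$ contains a *free* point, meaning a point at distance at least $1/K$ from $E_{t+1}$. By (6), the gap of a free point outside $G$ has $m\ge\sigma$.

**c) Induction step:** Let $J_1,J_2$ be the two parts into which $x_t$ splits $G$, with $|J_1|=\kappa$ in the edge case. Put $\beta=1$ in the regular case and $\beta=\sigma+2\varepsilon$ in the edge case. Let $\omega\in\{\mu,\nu\}$ be the smaller slack on $G$, so that $\beta\le\omega(G)\le q|G|$. For $v\in[0,\beta]$, choose $g(x_t)$ so that
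$$\omega(J_1)=v+(\omega(G)-\beta)\frac{|J_1|}{|G|},\qquad \omega(J_2)=\beta-v+(\omega(G)-\beta)\frac{|J_2|}{|G|}.$$
The other slack of $J_i$ is at least $q|J_i|-1\ge1$. Hence $m(J_1)\ge v$ and $m(J_2)\ge\beta-v$. The next state $x'(v)$ is affine in $v$ with slope $\pm1$. All these choices are admissible, so $h_t(x_t)\ge\sigma s_t$.

In the edge case, take $v\in[\varepsilon,2\varepsilon]$ with $x'(v)$ free. Then $m(J_1)\ge K|J_1|$, $m(J_2)\ge\sigma$ and $x'(v)\notin J_1$. So (6) persists and time $t+1$ is regular.

In the regular case, every $v\in[\sigma^2,1-\sigma^2]$ preserves (6). Take $v_1\in[\sigma,\sigma+\varepsilon]$ and $v_2\in[1-\sigma-\varepsilon,1-\sigma]$ with free successors. If $x'(v_1)\notin J_2$, choose $v_1$. Otherwise, if $x'(v_2)\notin J_1$, choose $v_2$. In both cases time $t+1$ is regular.

If neither applies, then $x'(v_0)=x_t$ for some $v_0\in[v_2,v_1]$. Shift $v_0$ by $\sigma\kappa$, in the direction that puts the state in $J_1$ if $v_0\ge1/2$, and in $J_2$ otherwise. The shifted value remains in $[\sigma^2,1-\sigma^2]$. The gap of the new state has $m\ge1/2-\varepsilon\ge(\sigma+2\varepsilon)\sigma$, so time $t+1$ is an edge case.

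Thus $H(q)\ge\sigma$ for all large $q$. Since $\sigma\in(1/2,\tau)$ was arbitrary, the limit follows. ∎

## 4 Examples

We first compare passive learning with Theorem 1. Apply the MPC scheme to (1) with $q<1$, the midpoint model, any horizon, and the quadratic costs of Section 2 with $Q,R>0$. Let the state constraint set and the terminal set be the same symmetric interval, containing $x_0$.

**Proposition 1.** *Let $\rho=(\sqrt{1+8q^2}-1)/(4q)$ and $g(x)=-\rho x$. Then $g\in\mathcal G_q$, the scheme produces $x_t=(-\rho)^tx_0$, and $\rho>\theta(q)$.*

*Proof.* The number $\rho$ satisfies $q(1-2\rho^2)=\rho$, so $\rho<\min\{q,1/2\}$. Suppose the formula for the state holds up to time $t$, and let $p$ be an earlier state. If $p$ and $x_t$ have the same sign, then $|x_t|\le\rho^2|p|$. For either sign, therefore,
$$q\big(|x_t-p|-|x_t|\big)\ge q(1-2\rho^2)|p|=|g(p)|.$$
Hence no sample improves the bounds $\pm q|x_t|$ given by the origin, and $g_t(x_t)=0$. The zero input sequence is feasible, and its nominal successor states are all zero. It is thus the unique optimizer, and $x_{t+1}=-\rho x_t$.

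Finally,
$$q=\rho+\frac{2\rho^3}{1-2\rho^2}<\rho+\frac{\rho^2}{1-2\rho}<F(\rho),$$
so $\theta(q)<\rho$. ∎

| $q$ (worst-case factor of $u=0$) | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|
| $\rho$ (MPC in Proposition 1) | 0.225 | 0.366 | 0.448 | 0.500 |
| $\theta$ (deterministic optimum) | 0.186 | 0.282 | 0.336 | 0.370 |

The second example uses the general setting of Zuliani et al. (2023). The whole map in $x_{t+1}=f(x_t,u_t)$ is unknown. The confidence bounds are built from the origin and the pairs $z_k=(x_k,u_k)$, using the Euclidean distance.

Take a scalar state and input, Lipschitz bound $q=1/2$, and horizon $N=1$. Let the state, input and terminal sets be $[-1,1]$, and put
$$\ell=x^2+Ru^2,\qquad R=\frac1{320000},\qquad V_f=2x^2,\qquad\kappa_f=0.$$
Let the nominal model $f_t(z)$ be the projection onto $[w_t^{\min}(z),w_t^{\max}(z)]$ of the linear prior
$$\hat f(x,u)=x/4+u/800.$$

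These confidence intervals are nested and lie in $[-\|z\|/2,\|z\|/2]\subset[-1,1]$. They can therefore serve as tubes, every $u\in[-1,1]$ is feasible, and (Terminal) holds. Each $f_t$ is $1/2$-Lipschitz. A new sample changes either bound, and hence $f_t$, by at most $h_t(z_t)$ everywhere. So (Model) holds as well, and the convergence theorem applies to every $1/2$-Lipschitz $f$ with $f(0,0)=0$.

**Proposition 2.** *For this scheme, the following hold.*

*(i) There is such an $f$ for which the origin is not Lyapunov stable.*

*(ii) For every positive sequence $r_t\to0$, there is such an $f$ for which the trajectory from $x_0=2^{-7}$ satisfies $\limsup_t|x_t|/r_t=\infty$.*

*In both cases $f(x,0)=x/4$, so the uncontrolled system is exponentially stable.*

*Proof.* **a) Prescribing the trajectories:** Let $\psi$ map $\{7,8,\dots\}$ into itself, with $|\psi(j)-j|\le3$ and no periodic point. Put
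$$\varphi(2^{-j})=2^{-\psi(j)}-2^{-j}/8\in[0,\ 8\cdot2^{-j}].$$
Extend $\varphi$ linearly between these nodes, by zero on $(-\infty,0]$, and by a constant on $[2^{-7},\infty)$. Then $\varphi$ is nonnegative and $16$-Lipschitz. Hence
$$f(x,u)=\hat f(x,u)+\varphi(-u/100)$$
is $1/2$-Lipschitz.

Let $x_0=2^{-j_0}$ with $j_0\ge7$. We show by induction that $x_t=2^{-j}$ implies $u_t=-100x_t$, and therefore $x_{t+1}=2^{-\psi(j)}$.

Since $\hat f\le f\le w_t^{\max}$, we have $f_t=\max\{\hat f,w_t^{\min}\}$. Let $z=(x_t,-100x_t)$. Each earlier state $x_k$ is a different power of two, so $\|z-z_k\|\ge50x_k$, while $f(z_k)\le8x_k$. Thus $w_t^{\min}(z)<0$ and $f_t(z)=\hat f(z)=x_t/8$.

Up to a constant, the MPC objective is
$$Ru^2+2f_t(x_t,u)^2\ \ge\ Ru^2+2\max\{\hat f(x_t,u),0\}^2,$$
with equality at the feasible input $u=-100x_t$. The right-hand side is strictly convex, and its derivative at that input is $-200Rx_t+x_t/1600=0$. This input is therefore the unique optimizer.

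**b) Instability:** Set $\psi(7)=8$, $\psi(j)=j-3$ for $j=10,13,16,\dots$, and $\psi(j)=j+3$ otherwise. The trajectory from $2^{-7-3k}$ reaches $2^{-7}$ for every $k$.

**c) Slow convergence:** Split $\{7,8,\dots\}$ into consecutive blocks $\{j_k,\dots,j_k+3n_k+2\}$, $k\ge1$. Let $\psi$ traverse block $k$ in the following order of offsets from $j_k$, and then pass to the next block:
$$0,3,\dots,3n_k;\qquad 3n_k+1,\,3n_k-2,\dots,1;\qquad 2,5,\dots,3n_k+2.$$
The state equals $2^{-j_k-1}$ at some time $t_k\ge n_k$. Once $j_k$ is fixed, choose $n_k\ge k$ so that $r_t\le2^{-j_k-1}/k$ for all $t\ge n_k$. Then $|x_{t_k}|/r_{t_k}\ge k$. ∎

## 5 Conclusion

Under its own hypotheses, the convergence theorem for adaptive MPC with kinky inference cannot be strengthened to give a rate or Lyapunov stability. For the scalar system (1) with $q\le1$, the best deterministic factor is exactly $\theta(q)$. For $q<1$, quadratic-cost MPC with the midpoint model falls short of this factor, and randomized probing beats it. It remains open to determine the exact factors for $q>1$ and for vector systems, and whether Proposition 2 also holds with the midpoint model.
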